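\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\fedpage}{\textsf{FedPAGE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf \fedpage{} Revisited: A Short Proof of Its Communication Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\fedpage{} \citep{zhao} is a federated learning method that combines local steps with a recursive, biased gradient estimator. We give a short, self-contained proof of its convergence theorems. One lemma describes a single round, and each theorem follows by telescoping one inequality. With $N$ clients, $S$ sampled clients per round and target error $\epsilon$, we obtain: 1) for convex objectives, $O\big(\frac{N^{3/4}+S}{S\epsilon}\big)$ rounds, which matches the original bound for $S\le\sqrt N$ and improves it by a factor of up to $N^{1/4}$ for larger $S$; 2) for nonconvex objectives, the original $O\big(\frac{\sqrt N+S}{S\epsilon^2}\big)$ rounds. The original parameter choices are covered in both cases. The main simplification is in the convex case, where a quadratic potential cancels the recursive bias exactly.
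\end{abstract}

\section{Introduction}

In federated learning, many clients train a shared model while their data stay on their own devices. Messages between the clients and the server are slow, so a method is judged largely by the number of communication rounds it needs. Local methods such as \textsf{FedAvg} \citep{mcmahan} and \textsf{SCAFFOLD} \citep{scaffold} let a client take several steps between messages. \citet{zhao} built such a method, \fedpage{}, on the \textsf{PAGE} estimator \citep{page}, and obtained the bounds in Table~\ref{tab:results}.

\begin{table}[h]
\centering
\caption{Communication rounds of \fedpage{}, omitting the smoothness constant and the initial error.}
\label{tab:results}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \multicolumn{3}{c|}{Convex setting} & Nonconvex setting\\
Analysis & $S\le\sqrt N$ & $\sqrt N<S\le N^{3/4}$ & $S>N^{3/4}$ & all $S$\\
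\hline
\citet{zhao} & $\frac{N^{3/4}}{S\epsilon}$ & $\frac{N^{1/4}}{\epsilon}$ & $\frac{N}{S\epsilon}$ & $\frac{\sqrt N+S}{S\epsilon^2}$\\
\hline
This paper & $\frac{N^{3/4}}{S\epsilon}$ & $\frac{N^{3/4}}{S\epsilon}$ & $\frac1\epsilon$ & $\frac{\sqrt N+S}{S\epsilon^2}$\\
\hline
\end{tabular}
\end{table}

The convex theorem is the hard one. The error $e^r$ of the gradient estimator is biased, so the term $\ip{e^r}{x^r-x^*}$ survives taking expectations. The original proof unrolls this term over all earlier rounds. Because of the local steps, the result involves all earlier distances to $x^*$, and a second unrolling is needed to bound those. These two estimates are combined with two descent lemmas and two second-moment lemmas, and four auxiliary parameters are then tuned.

\subsection{Our contributions}

\begin{enumerate}
\item We prove the convex theorem from a single one-round inequality (Appendix~\ref{app:convex}). We measure the distance to $x^*$ from a shifted iterate, for which the recursive bias cancels. The proof needs neither of the two unrolling lemmas, neither descent lemma, and none of the four auxiliary parameters.

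\item We reduce the local steps to a deterministic bound that follows from the triangle inequality. It replaces the original second-moment recursion over local steps, and it lets one lemma (Lemma~\ref{lem:round}) serve both settings.

\item The shorter argument proves slightly more. Its constants are explicit, it permits a larger convex step size when $S>\sqrt N$, and it allows minibatches of size one in every round that samples clients.
\end{enumerate}

\subsection{Related works}

The recursive estimator originates in \textsf{SARAH} \citep{sarah}, and its loopless form is due to \citet{l2s} and \citet{page}. Our nonconvex potential, function value plus squared error, is the one used by \citet{page}; see also \citet{storm}. In that setting only our treatment of the clients' computations is different. \citet{tyurin} analyze \textsf{PAGE} with joint client and data sampling. \citet{condat} give a Lyapunov analysis of \textsf{PAGE} for weakly convex components, with gradient-norm rates and linear rates under the Polyak--\L{}ojasiewicz condition.

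For convex objectives, \citet{driggs} control recursive bias by summing the inner products and adding a descent inequality, and the proof of \citet{zhao} has the same structure. \citet{driggs} report a square-root dependence on the number of components for fixed-epoch \textsf{SARAH}, without local steps. We neither use nor recover that bound.

The devices behind our convex proof have precedents. Shifted iterates are standard for momentum, asynchrony and error feedback \citep{ghadimi,mania,stich}. A potential that couples $x-x^*$ with the state of a biased estimator appears in the analysis of \textsf{SAG} \citep{sag}. The closest work in technique is that of \citet{trandinh}. Their Lyapunov analysis of a forward-reflected-backward method with biased estimators also involves $\ip{e^r}{x^r-x^*}$, and it gives an $n^{3/4}$ dependence for the residual of an inclusion with $n$ summands. Our contribution is to show that a potential of this kind yields the whole function-value theorem for \fedpage{}, including local steps and inexact refreshes.

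\section{Setup and Notation}

There are $N$ clients with $M$ data points each, and the problem is
\[
\min_{x\in\R^d} f(x),\qquad f=\frac1N\sum_{i=1}^N f_i,\qquad f_i=\frac1M\sum_{j=1}^M f_{i,j}.
\]
We fix a minimizer $x^*$ and write $f^*=f(x^*)$. The norm is Euclidean. For a minibatch $\gI\subseteq\{1,\dots,M\}$, let $\nabla_\gI f_i=\frac1{|\gI|}\sum_{j\in\gI}\nabla f_{i,j}$. In the convex setting only $f$ is assumed convex, and the $f_i$ and $f_{i,j}$ need not be. We use the assumptions of \citet{zhao}, with $L>0$.

\begin{assumption}[Smoothness]\label{ass:smooth}
Every $\nabla f_{i,j}$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Average smoothness]\label{ass:avg}
For all $x,y$, we have $\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:var}
For all $i$ and $x$, we have $\frac1M\sum_j\|\nabla f_{i,j}(x)-\nabla f_i(x)\|^2\le\sigma^2$.
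\end{assumption}

Each of the first two assumptions implies that $\nabla f$ is $L$-Lipschitz.

\section{The \fedpage{} Algorithm}

The method has a global step size $\eta>0$ (called $\eta_g$ by \citealp{zhao}), a local step size $\eta_l>0$, a number $K\ge1$ of local steps, and minibatch sizes $b_1,b_2,b_3\in\{1,\dots,M\}$. Put $p=S/N$. Round $0$ is a refresh. Each later round is a refresh with probability $p$ and a local round otherwise. Subsets are drawn uniformly, and all draws are independent.

\begin{itemize}
\item \textbf{Refresh.} Every client draws its own minibatch $\gI_1$ of size $b_1$, and the server sets
\[
g^r=\frac1N\sum_{i=1}^N\nabla_{\gI_1}f_i(x^r).
\]
\item \textbf{Local round.} The server draws a set $S^r$ of $S$ clients. Client $i\in S^r$ starts at $y_{i,0}=x^r$ and takes the steps $y_{i,k+1}=y_{i,k}-\eta_l g_{i,k}$ for $0\le k<K$, where
\begin{align*}
g_{i,0}&=g^{r-1}+\nabla_{\gI_2}f_i(x^r)-\nabla_{\gI_2}f_i(x^{r-1}),\\
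g_{i,k}&=g_{i,k-1}+\nabla_{\gI_3}f_i(y_{i,k})-\nabla_{\gI_3}f_i(y_{i,k-1})\qquad(k\ge1).
\end{align*}
The minibatches $\gI_2$ and $\gI_3$ have sizes $b_2$ and $b_3$, and are drawn anew for each client and step. The server sets
\[
g^r=\frac1{K\eta_lS}\sum_{i\in S^r}(x^r-y_{i,K})=\frac1{KS}\sum_{i\in S^r}\sum_{k=0}^{K-1}g_{i,k}.
\]
\end{itemize}
Either kind of round ends with $x^{r+1}=x^r-\eta g^r$. After round $0$, a round contacts at most $2S$ clients in expectation.

We regard the iterates as defined for all $r\ge0$, and write
\[
e^r=g^r-\nabla f(x^r),\qquad
v=\begin{cases}\sigma^2/(Nb_1)&\text{if }b_1<M,\\ 0&\text{if }b_1=M.\end{cases}
\]
Assumption~\ref{ass:var} is needed only when $b_1<M$. We let $\E_r$ denote expectation given rounds $0,\dots,r$. These rounds determine $g^r$, $e^r$ and $x^{r+1}$.

The idea of the convex proof is easiest to see when $K=1$. Then $\E_re^{r+1}=(1-p)e^r$, so the shifted point $z^r=x^r-\frac\eta p e^r$ satisfies
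\[
\E_r z^{r+1}=z^r-\eta\nabla f(x^r).
\]
Thus $z^r$ moves by unbiased gradient steps. Our potential is $\|z^r-x^*\|^2$ plus a multiple of $\|e^r\|^2$.

\section{\fedpage{} in Nonconvex Setting}\label{sec:nonconvex}

The following result contains Theorem~4.2 of \citet{zhao}, with the same numerical constants in its hypotheses. It is proved in Appendix~\ref{app:nonconvex}.

\begin{theorem}[Nonconvex objectives]\label{thm:nonconvex}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold, let $K,b_2,b_3$ be arbitrary, and suppose that
\[
\eta\le\frac1{L\Big(1+\sqrt{\frac{3-p}{2pS}}\Big)},\qquad
\eta_l\le\frac{\sqrt2\,p}{24\sqrt S KL},\qquad
b_1\ge\min\Big\{M,\frac{24\sigma^2}{S\epsilon^2}\Big\}.
\]
Then, for every $R\ge1$,
\[
\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(x^r)\|^2\le\frac{2(f(x^0)-f^*)}{\eta R}+\frac{\epsilon^2}9 .
\]
\end{theorem}

By Jensen's inequality, a uniformly chosen iterate $x$ satisfies $\E\|\nabla f(x)\|\le\epsilon$ once $R\ge3(f(x^0)-f^*)/(\eta\epsilon^2)$. Since $pS=S^2/N$, the largest permitted $\eta$ gives
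\[
R=O\Big(\frac{L(f(x^0)-f^*)(\sqrt N+S)}{S\epsilon^2}\Big).
\]

\section{\fedpage{} in Convex Setting}\label{sec:convex}

In this section $D=\|x^0-x^*\|$, and the global step size satisfies
\begin{equation}\label{eq:step}
\eta\le\frac1{8L}\min\Big\{1,\frac S{N^{3/4}}\Big\}.
\end{equation}
The two theorems below correspond to Theorems~5.1 and~5.2 of \citet{zhao}. They share one proof, given in Appendix~\ref{app:convex}.

\subsection{One local step}

\begin{theorem}[Convex objectives, $K=1$]\label{thm:one}
Let $f$ be convex and let Assumption~\ref{ass:avg} hold. If $K=1$, $b_1=b_2=M$ and \eqref{eq:step} holds, then for every $R\ge1$,
\[
\frac1R\sum_{r=1}^R\E[f(x^r)-f^*]\le\frac{D^2}{\eta R}.
\]
\end{theorem}

\subsection{Any number of local steps}

\begin{theorem}[Convex objectives, $K\ge1$]\label{thm:convex}
Let $f$ be convex, let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold, and let $K,b_1,b_2,b_3$ and $R\ge1$ be arbitrary. If \eqref{eq:step} holds and
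\[
\eta_l\le\frac{S}{15N^{5/4}KL\sqrt R},
\]
then
\begin{equation}\label{eq:main}
\frac1R\sum_{r=1}^R\E[f(x^r)-f^*]\le\frac{D^2}{\eta R}+\frac{6\sqrt N\,v}{pL}.
\end{equation}
\end{theorem}

By convexity, the same bounds hold at the average of $x^1,\dots,x^R$.

\paragraph{The original parameters.}
\citet{zhao} take $\eta_l$ of the order above, and
\[
\eta=c\,\frac{S(S+N^{3/4})}{LN(S+\sqrt N)},\qquad
b_1=\min\Big\{M,\frac{24\sigma^2}{\sqrt{pS}\,\epsilon}\Big\},
\]
where $c$ is a small constant and $b_1$ is rounded up. This $\eta$ satisfies \eqref{eq:step} for every $c\le1/16$, because $S+N^{3/4}\le N^{1/4}(S+\sqrt N)$ and $S+N^{3/4}\le2N$. This $b_1$ gives $v\le p\epsilon/(24\sqrt N)$. Hence the right side of \eqref{eq:main} is at most
\[
\frac\epsilon{4L}+\frac{2LD^2}{cR}\cdot
\begin{cases}
N^{3/4}/S&\text{if }S\le\sqrt N,\\
N^{1/4}&\text{if }\sqrt N<S\le N^{3/4},\\
N/S&\text{if }S>N^{3/4}.
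\end{cases}
\]
These are the three cases of the original theorem. Under Theorem~\ref{thm:one} the term $\epsilon/(4L)$ is absent.

The original statement suppresses $D^2$ and writes the noise term as $O(\epsilon)$. For its choice of $b_1$, the factor $1/L$ is unavoidable. Indeed, take $N=S=1$, $M=2$, $f_{1,j}(x)=\frac L2x^2\pm\sigma x$, $x^0=0$ and $\sigma^2=\epsilon/24$. Then $b_1=1$ and every step adds independent noise $\pm\eta\sigma$, so $\E f(x^r)-f^*\ge(L\eta)^2\epsilon/(48L)$ for all $r\ge1$. Replacing $\epsilon$ by $L\epsilon$ in $b_1$ makes our noise term at most $\epsilon/4$ for every $L$.

\paragraph{A larger step size.}
With this last choice of $b_1$ and equality in \eqref{eq:step}, the error is at most $\epsilon$ after
\[
R=O\Big(\frac{LD^2(N^{3/4}+S)}{S\epsilon}\Big)
\]
rounds. This is the bound in Table~\ref{tab:results}.

\section{Conclusion}

The guarantees of \fedpage{} follow from the first two conditional moments of its gradient error. In the convex case, shifting the iterate by $\eta/p$ times that error cancels the recursive bias and leaves one inequality to telescope. Like the original analysis, ours treats the local steps as a small perturbation, so the bounds hold for every $K$ but do not improve as $K$ grows.

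\appendix
\section*{Appendices}

\section{Technical Lemmas}

We use three textbook facts. If $\nabla f$ is $L$-Lipschitz, then
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\|y-x\|^2 .
\end{equation}
If $f$ is also convex, then
\begin{equation}\label{eq:coco}
\ip{\nabla f(x)}{x-x^*}\ge f(x)-f^*+\tfrac1{2L}\|\nabla f(x)\|^2 .
\end{equation}
See \citet[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}.

Third, let $Z_1,\dots,Z_n$ be independent random vectors and put $\mu=\frac1n\sum_i\E Z_i$. Their average $\bar Z$ over an independent uniform subset of size $b$ has mean $\mu$, and
\begin{equation}\label{eq:sample}
\E\|\bar Z-\mu\|^2\le\frac1{bn}\sum_i\E\|Z_i-\mu\|^2\le\frac1{bn}\sum_i\E\|Z_i\|^2 .
\end{equation}
To see this, expand the square. The off-diagonal terms form a nonnegative multiple of $\sum_{i\ne j}\ip{\E Z_i-\mu}{\E Z_j-\mu}=-\sum_i\|\E Z_i-\mu\|^2\le0$.

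The next lemma contains everything we need about the estimator. Define
\[
\theta=\tfrac32(K-1)L\eta_l,\qquad \kappa=\frac{L^2\eta^2}{pS}+\frac{4\theta^2}{p^2}.
\]

\begin{lemma}[One round]\label{lem:round}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:var} hold, with $L\eta\le1$ and $KL\eta_l\le1/3$. Then $\E e^0=0$, $\E\|e^0\|^2\le v$, and for all $r\ge0$,
\begin{align}
\|\E_re^{r+1}-(1-p)e^r\|&\le\theta\|g^r\|,\label{eq:mean}\\
\E_r\|e^{r+1}\|^2-\|e^r\|^2&\le p\big(-\tfrac34\|e^r\|^2+\kappa\|g^r\|^2+v\big).\label{eq:second}
\end{align}
If $K=1$ and $b_2=M$, Assumption~\ref{ass:avg} may replace Assumption~\ref{ass:smooth}.
\end{lemma}

\begin{proof}
In a refresh, the error is the average of $N$ independent centered vectors. Each has second moment at most $\sigma^2/b_1$ by \eqref{eq:sample}, and each vanishes if $b_1=M$. So the error has mean zero and second moment at most $v$. This covers $e^0$.

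Now condition on rounds $0,\dots,r$ and on round $r+1$ being local. Let $\delta_i=\nabla_{\gI_2}f_i(x^{r+1})-\nabla_{\gI_2}f_i(x^r)$, which we regard as drawn for all $N$ clients. Since $g_{i,0}=g^r+\delta_i$, we have $e^{r+1}=e^r+m+w$, where
\[
m=\frac1S\sum_{i\in S^{r+1}}\delta_i-\big(\nabla f(x^{r+1})-\nabla f(x^r)\big),\qquad
w=\frac1{KS}\sum_{i\in S^{r+1}}\sum_{k=0}^{K-1}(g_{i,k}-g_{i,0}).
\]
Smoothness gives $\|\delta_i\|\le L\eta\|g^r\|$. By \eqref{eq:sample}, $m$ has mean zero and second moment at most $L^2\eta^2\|g^r\|^2/S$. If $K=1$ and $b_2=M$, Assumption~\ref{ass:avg} gives the same bound, and $w=0$.

For general $K$, smoothness gives $\|g_{i,0}\|\le2\|g^r\|$ and $\|g_{i,k}-g_{i,k-1}\|\le L\eta_l\|g_{i,k-1}\|$. Hence
\[
\|g_{i,k}\|\le2(1+L\eta_l)^k\|g^r\|\le2\exp(\tfrac13)\|g^r\|\le3\|g^r\|,
\]
and so $\|g_{i,k}-g_{i,0}\|\le3kL\eta_l\|g^r\|$. Averaging over $i$ and $k$ shows that $\|w\|\le\theta\|g^r\|$ for every outcome.

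Weighting the two kinds of round by $p$ and $1-p$ proves \eqref{eq:mean}. With Young's inequality it also gives
\[
\E_r\|e^{r+1}\|^2\le pv+(1-p)\Big[\Big(1+\frac p4\Big)\Big(\|e^r\|^2+\frac{L^2\eta^2}S\|g^r\|^2\Big)+\Big(1+\frac4p\Big)\theta^2\|g^r\|^2\Big].
\]
This implies \eqref{eq:second}, because $(1-p)(1+\frac p4)\le1-\frac{3p}4$ and $(1-p)(1+\frac4p)\le\frac4p$.
\end{proof}

The step sizes in Theorems~\ref{thm:nonconvex} and~\ref{thm:convex} satisfy the hypotheses of the lemma. When $K=1$, the iterates do not depend on $\eta_l$, so in Theorem~\ref{thm:one} we may take $\eta_l$ as in Theorem~\ref{thm:convex}.

\section{Missing Proof in Section~\ref{sec:nonconvex}}\label{app:nonconvex}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
We first check that $\frac43\kappa\le1-L\eta$. Put $a=\sqrt{(3-p)/(2pS)}$. Then $a\ge1/S$, so $\frac3{2pS}=a^2+\frac1{2S}\le a(1+a)$. The hypothesis $(1+a)L\eta\le1$ gives both $1-L\eta\ge aL\eta$ and $1-L\eta\ge\frac a{1+a}\ge\frac1{2S}$. The hypothesis on $\eta_l$ gives $\theta^2/p^2\le\frac1{128S}$. Therefore
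\[
\tfrac43\kappa\le\tfrac89a(1+a)L^2\eta^2+\tfrac1{24S}\le\big(\tfrac89+\tfrac1{12}\big)(1-L\eta)\le1-L\eta .
\]
By \eqref{eq:smooth} and the identity $2\ip{\nabla f(x^r)}{g^r}=\|\nabla f(x^r)\|^2+\|g^r\|^2-\|e^r\|^2$,
\[
f(x^{r+1})\le f(x^r)-\tfrac\eta2\big(\|\nabla f(x^r)\|^2+(1-L\eta)\|g^r\|^2-\|e^r\|^2\big).
\]
Add $\frac{2\eta}{3p}$ times \eqref{eq:second}. For $\Psi_r=f(x^r)-f^*+\frac{2\eta}{3p}\|e^r\|^2\ge0$, this gives
\[
\E_r\Psi_{r+1}\le\Psi_r-\tfrac\eta2\|\nabla f(x^r)\|^2+\tfrac23\eta v .
\]
Summing over $r<R$ and using $\E\|e^0\|^2\le v$, we obtain
\[
\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(x^r)\|^2\le\frac{2(f(x^0)-f^*)}{\eta R}+\frac{4v}3\Big(1+\frac1{pR}\Big).
\]
The choice of $b_1$ gives $v\le p\epsilon^2/24$, so the last term is at most $\epsilon^2/9$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:convex}}\label{app:convex}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:convex}]
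Put $\gamma=\eta/p$. The step size conditions give
\begin{equation}\label{eq:params}
L\eta\le\frac18,\qquad L^2\gamma^2\le\frac{\sqrt N}{64},\qquad \frac{\theta^2}{p^2}\le\frac1{100\sqrt N R},\qquad
\kappa=\frac{L^2\gamma^2}N+\frac{4\theta^2}{p^2}\le\frac1{16\sqrt N}.
\end{equation}
Let $u^r=x^r-x^*$ and define
\[
\Phi_r=\|u^r\|^2-2\gamma\ip{e^r}{u^r}+\frac{2\sqrt N\gamma}L\|e^r\|^2 .
\]
Since $L\gamma\le\sqrt N$, we have $\Phi_r\ge\frac12\|u^r\|^2+\frac12\|u^r-2\gamma e^r\|^2\ge\frac12\|u^r\|^2$.

\medskip\noindent\emph{One round.}
Write $x,u,e,g$ for $x^r,u^r,e^r,g^r$, and let $u_+=u^{r+1}=u-\eta g$. Because $\gamma(1-p)=\gamma-\eta$ and $g-e=\nabla f(x)$, expanding gives the identity
\[
\|u_+\|^2-2\gamma(1-p)\ip e{u_+}
=\|u\|^2-2\gamma\ip eu-2\eta\ip{\nabla f(x)}u+\eta^2\|g\|^2+2\eta\gamma(1-p)\ip eg .
\]
This is where the bias cancels. By \eqref{eq:mean}, replacing $(1-p)e$ by $\E_re^{r+1}$ on the left costs at most $2\gamma\theta\|g\|\|u_+\|$. Adding $2\sqrt N\gamma/L$ times \eqref{eq:second}, and using $2\sqrt N\kappa\le\frac18$, we get
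\begin{align*}
\E_r\Phi_{r+1}-\Phi_r\le{}&-2\eta\ip{\nabla f(x)}u+\eta^2\|g\|^2+2\eta\gamma\|e\|\|g\|+2\gamma\theta\|g\|\|u_+\|\\
&+\tfrac\eta L\big(\tfrac18\|g\|^2-\tfrac32\sqrt N\|e\|^2+2\sqrt N v\big).
\end{align*}
For the first term we use \eqref{eq:coco} and $\|\nabla f(x)\|^2\ge\frac12\|g\|^2-\|e\|^2$. For the next three we use \eqref{eq:params} and $2st\le\frac18s^2+8t^2$:
\begin{align*}
-2\eta\ip{\nabla f(x)}u&\le\tfrac\eta L\big(-\tfrac12\|g\|^2+\|e\|^2\big)-2\eta(f(x)-f^*),\\
\eta^2\|g\|^2&\le\tfrac\eta L\cdot\tfrac18\|g\|^2,\\
2\eta\gamma\|e\|\|g\|&\le\tfrac\eta L\big(\tfrac18\|g\|^2+\tfrac18\sqrt N\|e\|^2\big),\\
2\gamma\theta\|g\|\|u_+\|&\le\tfrac\eta L\cdot\tfrac18\|g\|^2+8L\eta\,\tfrac{\theta^2}{p^2}\|u_+\|^2 .
\end{align*}
The multiples of $\|g\|^2$ sum to zero. The multiples of $\|e\|^2$ sum to $\frac\eta L(1-\frac{11}8\sqrt N)\|e\|^2\le0$. By \eqref{eq:params}, the term in $\|u_+\|^2$ is at most $\frac1{4R}\|u_+\|^2\le\frac1{2R}\E_r\Phi_{r+1}$. With $\rho=1-\frac1{2R}$, we conclude that
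\begin{equation}\label{eq:key}
\rho\,\E\Phi_{r+1}+2\eta\,\E[f(x^r)-f^*]\le\E\Phi_r+\frac{2\sqrt N\eta v}L .
\end{equation}

\medskip\noindent\emph{Telescoping.}
Multiply \eqref{eq:key} by $\rho^r$ and sum over $r=0,\dots,R$. In this range $\frac12\le\rho^r\le1$, by Bernoulli's inequality. Also $\Phi_{R+1}\ge0$, and Lemma~\ref{lem:round} gives $\E\Phi_0\le D^2+2\sqrt N\gamma v/L$. Hence
\[
\eta\sum_{r=0}^R\E[f(x^r)-f^*]\le D^2+\frac{2\sqrt N\eta v}L\Big(\frac1p+R+1\Big)\le D^2+\frac{6\sqrt N\eta vR}{pL}.
\]
Dropping the term $r=0$ and dividing by $\eta R$ proves \eqref{eq:main}. Under the hypotheses of Theorem~\ref{thm:one}, the last sentence of Lemma~\ref{lem:round} applies and $v=0$, so that theorem follows as well.
\end{proof}

\end{document}
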